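\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MF}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rk}{rank}

\title{Sparse Cross-Covariance Estimation with Known Marginals:\\
Minor Components and a Two-Sided Data Processing Inequality}
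\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents hold $d_1$ and $d_2$ coordinates of the same $m$ samples and send $B_1$ and $B_2$ bits to a server, which estimates an $s$-sparse cross-covariance $C_{21}$. Tan and Han showed that, in the worst case, Frobenius error $\varepsilon$ costs Agent~$k$ order $d_ks\log(d_1d_2/s)/\varepsilon^2$ bits. We ask how this cost depends on the marginal covariances $C_{11}$ and $C_{22}$.

For Gaussian data with arbitrary known marginals, we characterise the minimax error at high confidence up to universal constants, for all budgets and sample sizes. For incoherent eigenvectors and spectra that are flat at the bottom, we give an explicit formula for the minimax expected error. It is attained by sending the principal components of \emph{least} variance. With $d_1=d_2=d$, changing each entry of identity marginals by $O(s\log(d)/d)$ can replace the factor $d$ in the cost by $s\log d$. For other marginals the two budgets trade off against each other, and every converse that leaves one agent uncompressed is polynomially loose.

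Our main tool is a two-sided data processing inequality. It bounds the information between the two messages by a quadratic form in the cross-covariance whose weights are harmonic means. Unlike the one-sided bounds used so far, it is sharp up to a constant for every prior on whitened cross-covariances of norm at most $1/2$, once $B_k\ge d_k$.
\end{abstract}

\section{Introduction}
In the vertical-split model, different agents record different features of the same individuals, and correlations across agents can be learned only by communicating. Rahmani, Yassaee and Aref~\cite{RYA} determined the cost of estimating an unstructured cross-covariance, up to logarithmic factors. Tan and Han~\cite{TH} then considered cross-covariances with at most $s$ non-zero entries. For $s\le d_1\wedge d_2$, unit scale and small $\varepsilon$, they proved that Agent~$k$ needs $\Omega(d_ks\log(d_1d_2/s)/\varepsilon^2)$ bits, and they gave a scheme that nearly attains this. The factor $d_k$ survives sparsity: each agent describes every coordinate of every sample that it uses.

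An agent can learn its own covariance block $C_{kk}$ without communicating. The cross-covariance results of~\cite{RYA,TH} make no use of this block. Their hard instances take it to be a multiple of the identity, and their encoders quantise the samples without consulting it. This suggests a question: \emph{how does the cost of estimating a sparse cross-covariance depend on the two marginal covariances?}

The dependence can be very strong. Let $d_1=d_2=d$, and suppose that each agent's features satisfy $\rho\approx s\log d$ approximate linear relations. More precisely, the variance is $\rho/d$ on a generic $\rho$-dimensional subspace and $1$ on its orthogonal complement. A sparse vector has about a $\rho/d$ fraction of its energy in that subspace, and the small variance compensates for this loss. The $\rho$ standardised minor components therefore retain a constant fraction of the information about $C_{21}$. The remaining $d-\rho$ components, which carry almost all of the variance, can be discarded.

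Deciding how many components to keep requires a new converse. The arguments of~\cite{RYA,TH} give the server one agent's raw data and apply the Conditional Strong Data Processing Inequality (C-SDPI) to the other agent's message. With general marginals, what one agent can discard depends on what the other has kept, so both compressions must be charged at once.

\subsection{Main Contributions}
Write $L=\ln(ed_1d_2/s)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A two-sided data processing inequality} (Theorem~\ref{thm:twosided} and Corollary~\ref{cor:prior}). Every encoder determines a positive semidefinite matrix whose trace is at most its budget. The information between the messages is bounded in terms of harmonic means of the eigenvalues of these two matrices. As a consequence, sending the signs of the data in a well-chosen pair of subspaces maximises this information up to a constant, for every prior in the range stated in the abstract.

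\item \textbf{Arbitrary marginals} (Theorem~\ref{thm:all}). For all $C_{11},C_{22},s,m,B_1,B_2$ and failure probability $e^{-u}$ with $u\ge sL\vee2$, the minimax error is given up to universal constants by a finite-dimensional design problem.

\item \textbf{An explicit rate} (Theorem~\ref{thm:explicit}). Let $d_kh_k(r)$ be the sum of the $r$ largest eigenvalues of $C_{kk}^{-1}$, and put
\begin{equation}\label{eq:I}
\cI=\max_{r_1\in[d_1],\,r_2\in[d_2]}\Big(\frac{B_1}{r_1}\wedge\frac{B_2}{r_2}\wedge m\Big)h_1(r_1)h_2(r_2).
\end{equation}
For incoherent eigenvectors and spectra that are flat at the bottom, the minimax expected error is of order $\sqrt{sL/\cI}$, capped at the error of the zero estimator. No logarithmic factor is lost, and the result extends to sub-Gaussian data.

\item \textbf{Two consequences} (Corollaries~\ref{cor:saving} and~\ref{cor:tradeoff}). For the marginals described above, $O(s^2\log^2(d)/\varepsilon^2)$ bits suffice. For eigenvalues $\sqrt{i/d}$, the requirement is $B_1B_2\gtrsim(dsL/\varepsilon^2)^2$, and this is tight over a polynomial range of ratios $B_1/B_2$.
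\end{enumerate}

\subsection{Related Work}
\paragraph{Distributed covariance and correlation estimation.}
The closest results are the worst-case bounds of~\cite{RYA,TH}. Hadar and Shayevitz~\cite{HS} use a known marginal covariance to estimate dense correlations when only one party compresses. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} settle the scalar problem. We borrow their device of shifting a correlation by adding an auxiliary source. Our hypothesis family consists of the signed partial permutations of~\cite{TH}.

\paragraph{Information-theoretic techniques.}
For a fixed, known joint law, the information between two separately compressed sources is studied through long Markov chains~\cite{CJ} and the double-sided information bottleneck~\cite{DOS}. We need a single bound, determined by the encoders, that holds for all cross-covariances simultaneously. Representing information by estimation-error matrices or drifts is an established method~\cite{GSV,EU,Lehec}, as is bounding the trace of an information matrix by a bit budget~\cite{BHO}. We combine this method with a trace inequality from quantum hypothesis testing due to Cheng and Liu~\cite{CL}. The passage from matrices to pairs of projections is an argument from Pisier's work on row and column spaces~\cite{Pisier}.

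\paragraph{Centralised sparse inference.}
Hall and Jin~\cite{HJ} showed that correlated noise can make sparse signals easier to detect, and Tveten~\cite{Tveten} studied the sensitivity of minor components in change detection. Dasarathy et al.~\cite{DSBN} recover sparse matrices from two-sided sketches. These works have no bit constraint. We also use $\ell_0$-constrained least squares~\cite{RWY}, moduli of continuity~\cite{DL}, and random rounding with variable-length coding~\cite{SYKM}.

\subsection{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and the tools, and Section~\ref{sec:results} states the results. The converses are proved in Section~\ref{sec:lower}, and the protocol is described in Section~\ref{sec:protocol}. Section~\ref{sec:discussion} lists what remains open. The appendices contain the spectral calculations, the sharpness of the inequality and the analysis of the protocol.

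\section{Problem Formulation}\label{sec:model}
\subsection{Data Model and Vertical Split}
Let $(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$ be a centred Gaussian vector. Its marginal covariances $C_{11},C_{22}\succ0$ are known to the agents and the server; Remark~\ref{rem:approx} shows that approximate knowledge is enough. The unknown is $C_{21}=\E[X_2X_1^\top]$. From $m$ independent copies, Agent~$k$ sees the matrix $\mathbf X_k\in\R^{d_k\times m}$ of its own coordinates. Define the whitening map
\[
\W D=C_{22}^{-1/2}DC_{11}^{-1/2},\qquad D\in\R^{d_2\times d_1}.
\]
The vectors $C_{kk}^{-1/2}X_k$ are standard Gaussian with cross-covariance $A=\W C_{21}$. A matrix $D$ is a possible cross-covariance exactly when $\|\W D\|_\op\le1$.

\subsection{Sparsity Model}
Let $|D|_0$ count the non-zero entries of $D$. For $1\le s\le d_1d_2$ the parameter set is
\[
\Theta_s=\{D:\ |D|_0\le s,\ \|\W D\|_\op\le1\}.
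\]
It is compact and closed under multiplication by scalars in $[0,1]$. Sparsity and loss both refer to the original coordinates, so whitening does not reduce the problem to identity marginals.

\subsection{Communication Model and Minimax Objective}
In a \emph{scheme}, Agent~$k$ computes a message $M_k\in\{0,1\}^{B_k}$, with $B_k\ge1$, from $\mathbf X_k$ and private randomness. The server computes $\hat C_{21}$ from $(M_1,M_2)$. The minimax expected error is
\[
\MF=\inf_{\text{schemes}}\ \sup_{C_{21}\in\Theta_s}\E\|\hat C_{21}-C_{21}\|_F .
\]
We also write $\MF^{(u)}$ for the infimum of those $\varepsilon$ for which some scheme satisfies $\PP(\|\hat C_{21}-C_{21}\|_F>\varepsilon)\le e^{-u}$ throughout $\Theta_s$.

\subsection{Notation}
Information is measured in nats, so $H(M_k)\le B_k$. We use $\wedge,\vee$ for minimum and maximum, and $\preceq$ for the positive semidefinite order. Projections are orthogonal. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless a subscript indicates otherwise. We put $d_{\min}=d_1\wedge d_2$, $d_{\max}=d_1\vee d_2$, and
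\[
L=\ln\frac{ed_1d_2}{s},\qquad \meff(r_1,r_2)=\frac{B_1}{r_1}\wedge\frac{B_2}{r_2}\wedge m .
\]

\section{Preliminaries}\label{sec:prelim}
\subsection{Information Theory Facts}
Let $G$ be a square-integrable random vector, and let $G_t=\sqrt t\,G+N$ with $N$ an independent standard Gaussian vector. The I-MMSE identity~\cite{GSV} states that
\begin{equation}\label{eq:immse}
I(G;G_T)=\frac12\int_0^T\E\big\|G-\E[G\mid G_t]\big\|^2\,dt .
\end{equation}
The Donsker--Varadhan inequality states that, for bounded $f$,
\begin{equation}\label{eq:dv}
\E f(U,V)\le I(U;V)+\ln\E_{P_U\otimes P_V}e^{f(U,V)} .
\end{equation}

\subsection{Designs and the Harmonic Form}
\begin{definition}
Let $F=(F_1,F_2)$, where $F_k\succeq0$ is $d_k\times d_k$ with eigenvalues $\lambda_{k,i}$ and orthonormal eigenvectors $f_{k,i}$. With the convention $0/0=0$, its \emph{harmonic form} is
\begin{equation}\label{eq:q}
q_F(A)=\sum_{i,j}\frac{\lambda_{1,i}\lambda_{2,j}}{\lambda_{1,i}+\lambda_{2,j}}\,(f_{2,j}^\top Af_{1,i})^2
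=\min_{R+S=A}\big\{\tr(RF_1R^\top)+\tr(S^\top F_2S)\big\}.
\end{equation}
We call $F$ a \emph{design} if $F_k\preceq mI$ and $\tr F_k\le B_k$ for $k=1,2$.
\end{definition}
The second expression in~\eqref{eq:q} follows by minimising entry by entry in the eigenbases. It shows that $q_F(A)$ is jointly concave in $(F_1,F_2)$. In our protocol, $\lambda_{k,i}$ is proportional to the number of samples for which Agent~$k$ reports the whitened coordinate $f_{k,i}$.

The next lemma is the harmonic-mean bound of Cheng and Liu~\cite[Theorem~4.2]{CL}. We include a short proof.

\begin{lemma}\label{lem:harmonic}
Let $H_1=\sum_ia_ix_ix_i^\top$ and $H_2=\sum_jb_jy_jy_j^\top$ be spectral decompositions of positive semidefinite matrices on $\R^p$. There is a matrix $0\preceq T\preceq I$ with
\[
\tr(TH_1)+\tr((I-T)H_2)\le2\sum_{i,j}\frac{a_ib_j}{a_i+b_j}\langle x_i,y_j\rangle^2 .
\]
\end{lemma}
\begin{proof}
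Put $Z=\sum_{i,j}\frac{b_j}{a_i+b_j}\langle x_i,y_j\rangle x_iy_j^\top$ and $J=Z^\top Z+(I-Z)^\top(I-Z)$. Since $J\succeq I/2$, the matrix $T=ZJ^{-1}Z^\top$ satisfies $0\preceq T\preceq2ZZ^\top$. Completing the square gives
\[
x^\top(I-T)x=\min_y\big\{\|x-Zy\|^2+\|(I-Z)y\|^2\big\}\ge0 .
\]
The choice $y=x$ shows that $I-T\preceq2(I-Z)^\top(I-Z)$. The left side of the claim is therefore at most $2\tr(Z^\top H_1Z)+2\tr((I-Z)H_2(I-Z)^\top)$. Using $I=\sum_{i,j}\langle x_i,y_j\rangle x_iy_j^\top$, this equals
$2\sum_{i,j}\frac{a_ib_j^2+b_ja_i^2}{(a_i+b_j)^2}\langle x_i,y_j\rangle^2$, which is the right side.
\end{proof}

For a design $F$ define
\[
\omega_F(u)=\max\big\{\|D-D'\|_F:\ D,D'\in\Theta_s,\ q_F(\W(D-D'))\le u\big\},
\]
and let $\omega(u)$ be the infimum of $\omega_F(u)$ over designs. Dividing $D,D'$ by $\sqrt a$ shows that
\begin{equation}\label{eq:scale}
\omega_F(au)\le\sqrt a\,\omega_F(u)\qquad(a\ge1).
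\end{equation}

\subsection{Minor Components and Incoherence}
Let $\alpha_{k,1}\le\dots\le\alpha_{k,d_k}$ be the eigenvalues of $C_{kk}$, in \emph{increasing} order, and fix corresponding orthonormal eigenvectors $w_{k,i}$. Define
\[
\Pi_k(r)=\sum_{i\le r}w_{k,i}w_{k,i}^\top,\qquad
K_k(r)=\sum_{i\le r}\frac{w_{k,i}w_{k,i}^\top}{\alpha_{k,i}},\qquad
h_k(r)=\frac{\tr K_k(r)}{d_k}.
\]
Over unit vectors $x$ with at most $2s$ non-zero entries, let $g_k(r)$ be the minimum of $x^\top K_k(r)x$, and let $\nu_k$ be the maximum of $x^\top C_{kk}^{-1}x$.

\begin{definition}
Let $\rho_k=d_k\wedge\lceil c_0s\ln(ed_k)\rceil$, where $c_0$ is a large universal constant. The basis $(w_{k,i})$ is \emph{incoherent} if, for all $r\ge\rho_k$ and all $2s$-sparse unit vectors $x$,
\[
\frac{r}{2d_k}\le\|\Pi_k(r)x\|^2\le\frac{2r}{d_k}.
\]
\end{definition}
A uniformly random orthonormal basis is incoherent with probability at least $1-(ed_k)^{-s}$; see Appendix~\ref{app:spectral}.

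\section{Main Results}\label{sec:results}
\subsection{Lower Bounds}
Fix two encoders, and let $Q_A$ be the law of $(M_1,M_2)$ when the whitened cross-covariance is $A$. The marginals of $Q_A$ do not depend on $A$. Hence $\KL(Q_A\|Q_0)$ is the mutual information $I(M_1;M_2)$ under $A$.

\begin{theorem}[Two-Sided Data Processing Inequality]\label{thm:twosided}
For every pair of encoders the following hold.
\begin{enumerate}[label=(\alph*)]
\item There are matrices $\Gamma_k\succeq0$, with $\Gamma_k$ depending only on encoder $k$ and $\tr\Gamma_k=I(M_k;\mathbf X_k)$, such that
\[
\KL(Q_A\|Q_0)\le2\,q_{(\Gamma_1,\Gamma_2)}(A)\qquad\text{whenever }\|A\|_\op\le1 .
\]
\item There is a design $F$ such that
\[
\KL(Q_A\|Q_{A'})\le8\,q_F(A-A')\qquad\text{whenever }\|A'\|_\op\le\tfrac14,\ \|A-A'\|_\op\le\tfrac12 .
\]
\end{enumerate}
\end{theorem}
The constant in (a) is optimal: equality holds when $d_1=d_2=1$, $A=1$, and the agents apply the same deterministic map to their whitened data.

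\begin{corollary}[Sharpness for Every Prior]\label{cor:prior}
Let $A$ be random with $\|A\|_\op\le1/2$, and define
\[
\mathcal S=\max_{P_1,P_2}\ \meff(\rk P_1,\rk P_2)\ \E\|P_2AP_1\|_F^2,
\]
where $P_k$ ranges over the non-zero projections on $\R^{d_k}$. All encoders satisfy $I(M_1;M_2\mid A)\le24\,\mathcal S$. If $B_k\ge d_k$ for $k=1,2$, some encoders satisfy $I(M_1;M_2\mid A)\ge\mathcal S/12$.
\end{corollary}

\begin{remark}[Comparison with the C-SDPI]
The converses of~\cite{RYA,TH} bound $I(M_1;M_2\mid A)$ by $B_1\|\E A^\top A\|_\op\wedge B_2\|\E AA^\top\|_\op$. Part (a) and~\eqref{eq:q} give
\[
I(M_1;M_2\mid A)\le2\big(B_1\|\E R^\top R\|_\op+B_2\|\E SS^\top\|_\op\big)
\]
for \emph{every} splitting $A=R+S$ into random matrices. Up to the factor $2$, the earlier bound is the case $R=0$ or $S=0$.
\end{remark}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
For all marginals and all $m,B_1,B_2$:
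\begin{enumerate}[label=(\alph*)]
\item if $u\ge2$, then $\MF^{(u)}\ge\omega(u)/8$;
\item if $s\le d_{\min}$, then $\displaystyle\MF^2\gtrsim\frac{sL}{\cI}\wedge\frac{s}{\nu_1\nu_2}$, with $\cI$ as in~\eqref{eq:I}.
\end{enumerate}
\end{theorem}

\subsection{Achievability of Bounds}
Theorem~\ref{thm:twosided}(b) turns encoders into a design. The next theorem turns a design into a scheme.

\begin{theorem}[Achievability]\label{thm:ach}
There is a universal constant $c_1$ with the following property. For every design $F$ there is a scheme with $\hat C_{21}\in\Theta_s$ such that, for all $C_{21}\in\Theta_s$ and $u\ge0$,
\[
\PP\Big(q_F\big(\W(\hat C_{21}-C_{21})\big)>c_1(sL+u)\Big)\le3e^{-u}.
\]
The guarantee remains valid if the true marginal covariances only satisfy $\mathrm{Cov}(X_k)\preceq C_{kk}$.
\end{theorem}

\begin{corollary}[Sending Minor Components]\label{cor:minor}
For all marginals and all $r_k\in[d_k]$,
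\[
\MF^2\lesssim\frac{sL}{\meff(r_1,r_2)\,g_1(r_1)g_2(r_2)}\ \wedge\ \frac{s}{g_1(d_1)g_2(d_2)}.
\]
\end{corollary}
\begin{proof}
A matrix $\Delta$ with $|\Delta|_0\le2s$ has at most $2s$ non-zero rows and columns. Applying the definitions of $g_1$ and $g_2$ in turn,
\begin{equation}\label{eq:re}
\|\Pi_2(r_2)(\W\Delta)\Pi_1(r_1)\|_F^2=\|K_2(r_2)^{1/2}\Delta K_1(r_1)^{1/2}\|_F^2\ge g_1(r_1)g_2(r_2)\|\Delta\|_F^2 .
\end{equation}
Take the design $F_k=\meff\,\Pi_k(r_k)$, for which $q_F(A)=\frac12\meff\|\Pi_2(r_2)A\Pi_1(r_1)\|_F^2$. Integrating the tail in Theorem~\ref{thm:ach} gives $\E\,q_F(\W(\hat C_{21}-C_{21}))\lesssim sL$, and~\eqref{eq:re} yields the first term. The zero estimator attains the second term. Indeed, $\W C_{21}$ has rank at most $s$ and operator norm at most $1$, so~\eqref{eq:re} gives $g_1(d_1)g_2(d_2)\|C_{21}\|_F^2\le s$.
\end{proof}

\subsection{Matching the Bounds}
\begin{theorem}[Arbitrary Marginals]\label{thm:all}
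For all $C_{11},C_{22}\succ0$, all $s,m,B_1,B_2$ and all $u\ge2$,
\[
\omega(u)/8\le\MF^{(u)}\lesssim\omega(u+sL),\qquad \omega(1)\lesssim\MF\lesssim\omega(sL).
\]
In particular, $\MF^{(u)}\asymp\omega(u)$ whenever $u\ge sL\vee2$. Moreover, let
\[
\kappa=\sup_{\text{designs }F}\ \min_{|\Delta|_0\le2s,\ \|\Delta\|_F=1}q_F(\W\Delta),
\]
the supremum of a concave function over a convex set. Then $\omega(u)=\sqrt{u/\kappa}$ whenever $u\le\kappa\,\alpha_{1,1}\alpha_{2,1}$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}(a) and Markov's inequality, which gives $\MF^{(2)}\le e^2\MF$. For the scheme of Theorem~\ref{thm:ach} and any $v>0$,~\eqref{eq:scale} gives
\[
\|\hat C_{21}-C_{21}\|_F\le\omega_F(v)\Big(1+\sqrt{q_F(\W(\hat C_{21}-C_{21}))/v}\Big).
\]
Taking $v=u+sL$ or $v=sL$, with $F$ nearly optimal for $\omega(v)$, proves the upper bounds.

The definitions give $\omega(u)\le\sqrt{u/\kappa}$. Conversely, every design admits a $2s$-sparse $\Delta$ with $\|\Delta\|_F=\sqrt{u/\kappa}$ and $q_F(\W\Delta)\le u$. Write $\Delta=D-D'$ with $D,D'$ $s$-sparse and disjointly supported. Both have whitened operator norm at most $\|\Delta\|_F/\sqrt{\alpha_{1,1}\alpha_{2,1}}\le1$, so both lie in $\Theta_s$.
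\end{proof}

For incoherent eigenvectors we can identify an optimal design and obtain the exact order of the expected error. The next three results are proved in Appendix~\ref{app:spectral}, with the sub-Gaussian extension in Appendix~\ref{app:ach}.

\begin{theorem}[Explicit Minimax Rate]\label{thm:explicit}
Let $s\le d_{\min}$. Suppose that both eigenbases are incoherent and that $\alpha_{k,\rho_k}\le\tau\alpha_{k,1}$ for $k=1,2$. The remaining eigenvalues are arbitrary. Then, for all $m,B_1,B_2$,
\[
\MF^2\asymp_\tau\frac{sL}{\cI}\ \wedge\ \frac{s}{h_1(d_1)h_2(d_2)} .
\]
The same rate holds over all centred distributions with $|C_{21}|_0\le s$ and $\E e^{\langle x,X_k\rangle}\le e^{x^\top C_{kk}x/2}$ for all $x$ and $k=1,2$.
\end{theorem}

In the two corollaries below, $d_1=d_2=d\ge s$, both eigenbases are incoherent, and $\rho=\rho_1=\rho_2=O(s\ln(ed))$. All the distributions involved lie in the class of~\cite{TH} with $\sigma^2=2$.

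\begin{corollary}[Removing the Dimension Factor]\label{cor:saving}
Let $C_{kk}=I-(1-\rho/d)\Pi_k(\rho)$. Every entry of $C_{kk}-I$ is at most $2\rho/d$ in absolute value, and
\[
\MF^2\asymp\Big[sL\Big(\frac{\rho}{B_1}\vee\frac{\rho}{B_2}\vee\frac1m\Big)\Big]\wedge s .
\]
\end{corollary}
For identity marginals, the lower bound of~\cite{TH} is this expression with $d$ in place of $\rho$. The sample term and the cap $s$ are unchanged, so the saving is in communication alone.

\begin{corollary}[Trading One Budget for the Other]\label{cor:tradeoff}
Let $\alpha_{k,i}=(i/d)^\gamma$ with $0\le\gamma\le1/2$, and suppose $\rho\le\sqrt d$. For all $m$ and $B_1\le B_2$,
\[
\MF^2\gtrsim\frac{d\,sL}{B_1^{1-\gamma}B_2^{\gamma}}\wedge s .
\]
The reverse inequality holds if $B_2\le(d/\rho)B_1$ and $m\ge B_2/d$.
\end{corollary}

\begin{remark}[One-sided converses are insufficient]
Take $\gamma=1/2$, $m$ large, and $\varepsilon$ below a small multiple of $\sqrt s$. Put $T=sL/\varepsilon^2$. Either agent can manage with $O(\sqrt{d\rho}\,T)$ bits if the other sends enough. An argument that gives the server one agent's raw data therefore cannot prove more than $B_k\gtrsim\sqrt{d\rho}\,T$. Yet equal budgets must be of order $dT$.
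\end{remark}

\begin{remark}[The role of sparsity]
Let $s=d_1d_2$. For invertible $F_k$, the matrix of the quadratic form $\Delta\mapsto q_F(\W\Delta)$ has inverse
\[
(C_{11}^{1/2}F_1^{-1}C_{11}^{1/2})\otimes C_{22}+C_{11}\otimes(C_{22}^{1/2}F_2^{-1}C_{22}^{1/2}).
\]
Since $\|C_{kk}^{1/2}F_k^{-1}C_{kk}^{1/2}\|_\op\le t$ exactly when $F_k\succeq C_{kk}/t$, we obtain
\[
\frac1\kappa\asymp\frac{\tr C_{11}\,\|C_{22}\|_\op}{B_1}+\frac{\|C_{11}\|_\op\tr C_{22}}{B_2}+\frac{\|C_{11}\|_\op\|C_{22}\|_\op}{m},
\]
attained by $F_k\propto C_{kk}$. Without sparsity, the budgets decouple and the high-variance directions receive the most bits.
\end{remark}

\begin{remark}[Approximate marginals]\label{rem:approx}
Suppose the parties share only matrices $\tilde C_{kk}$ with $C_{kk}\preceq\tilde C_{kk}\preceq2C_{kk}$. By the last sentence of Theorem~\ref{thm:ach}, they attain the upper bounds of Theorem~\ref{thm:all} with the modulus $\tilde\omega$ of $(\tilde C_{11},\tilde C_{22})$. Adding private Gaussian noise turns marginals $\tilde C_{kk}$ into $2C_{kk}$ without changing $C_{21}$, so $\tilde\MF^{(v)}\le2\MF^{(v)}$. For $v\ge sL\vee2$, Theorem~\ref{thm:all} then gives $\tilde\omega(v)\le16\MF^{(v)}\lesssim\omega(v)$. Only a constant factor is lost. The cost of sharing such approximations does not depend on $\varepsilon$, and we do not count it in $B_k$.
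\end{remark}

\section{Proof of Lower Bounds}\label{sec:lower}
\subsection{Proof Architecture}
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Section & Step & Outcome\\
\midrule
\ref{sec:matrix} & Attach a matrix to each message & Lemma~\ref{lem:gamma}\\
\ref{sec:twosided} & Bound the overlap of the two matrices & Theorem~\ref{thm:twosided}\\
\ref{sec:prior} & Average over a prior & Upper bound in Corollary~\ref{cor:prior}\\
\ref{sec:twopoint} & Compare two hypotheses & Theorem~\ref{thm:lower}(a)\\
\ref{sec:fano} & Use random signed partial permutations & Theorem~\ref{thm:lower}(b)\\
\bottomrule
\end{tabular}
\end{center}
Whitening is invertible, so we regard the encoders as acting on whitened data.

\subsection{A Matrix-Valued Mutual Information}\label{sec:matrix}
Let $G$ be a $p\times m$ standard Gaussian matrix, and let $M$ be a finitely valued random variable on the same space. Put $G_t=\sqrt t\,G+N$, where $N$ is standard Gaussian and independent of everything else. Define
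\[
U_t(M)=\E[G\mid G_t,M]-\E[G\mid G_t],\qquad
\Gamma(M;G)=\frac12\int_0^\infty\E\big[U_t(M)U_t(M)^\top\big]\,dt\ \in\R^{p\times p}.
\]

\begin{lemma}\label{lem:gamma}
The matrix $\Gamma(M;G)$ is positive semidefinite and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\tr\Gamma(M;G)=I(M;G)$.
\item If $M'$ is a function of $M$, then $\Gamma(M';G)\preceq\Gamma(M;G)$.
\item If $V^\top V=I$ and $G\to V^\top G\to M$ is a Markov chain, then $\Gamma(M;G)=V\,\Gamma(M;V^\top G)\,V^\top$.
\item Let $Y=\sqrt a\,G+N'$, with $N'$ standard Gaussian and independent of $G$. If $G\to Y\to M$ is a Markov chain, then $\Gamma(M;G)\preceq\frac m2\ln(1+a)\,I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By orthogonality,
\[
\E\|U_t(M)\|_F^2=\E\|G-\E[G\mid G_t]\|_F^2-\E\|G-\E[G\mid G_t,M]\|_F^2 .
\]
Apply~\eqref{eq:immse} with and without conditioning on $M$. Half the integral over $[0,T]$ equals $I(G;G_T)-I(G;G_T\mid M)=I(M;G_T)$. This is at most $I(M;G)$. It converges to $I(M;G)$ by lower semicontinuity of mutual information, since $G_T/\sqrt T\to G$.

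(ii) We have $U_t(M')=\E[U_t(M)\mid G_t,M']$. Apply Jensen's inequality to $U\mapsto\|x^\top U\|^2$ for each $x\in\R^p$.

(iii) The components of $G$ and $N$ orthogonal to the range of $V$ are independent of $(V^\top G,V^\top N,M)$. They cancel in $U_t(M)$, leaving
\[
U_t(M)=V\big(\E[V^\top G\mid V^\top G_t,M]-\E[V^\top G\mid V^\top G_t]\big).
\]

(iv) Put $U_t(Y)=\E[G\mid G_t,Y]-\E[G\mid G_t]$. The Markov property gives $U_t(M)=\E[U_t(Y)\mid G_t,M]$. By Jensen's inequality and Gaussian conditioning,
\[
\E[U_t(M)U_t(M)^\top]\preceq\E[U_t(Y)U_t(Y)^\top]=m\Big(\frac1{1+t}-\frac1{1+t+a}\Big)I .
\]
Integrating over $t$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twosided}}\label{sec:twosided}
\paragraph{Part (a).}
Let $\Gamma_k=\Gamma(M_k;\mathbf X_k)$, which depends only on encoder $k$. Given $A$, set
\[
V_1=\begin{pmatrix}I_{d_1}\\0\end{pmatrix},\qquad
V_2=\begin{pmatrix}A^\top\\(I_{d_2}-AA^\top)^{1/2}\end{pmatrix}.
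\]
Then $V_k^\top V_k=I$ and $V_2^\top V_1=A$. We may thus realise the data as $\mathbf X_k=V_k^\top G$, with $G$ a $(d_1+d_2)\times m$ standard Gaussian matrix. Put $H_k=\Gamma(M_k;G)$ and $H=\Gamma((M_1,M_2);G)$. By Lemma~\ref{lem:gamma}(ii) and (iii),
\[
H\succeq H_k=V_k\Gamma_kV_k^\top\qquad(k=1,2).
\]
Consequently, for any $0\preceq T\preceq I$,
\[
\tr H=\tr((I-T)H)+\tr(TH)\ge\tr((I-T)H_1)+\tr(TH_2).
\]
The messages are independent given $G$, so Lemma~\ref{lem:gamma}(i) gives
\begin{align*}
I(M_1;M_2)&=I(M_1;G)+I(M_2;G)-I(M_1,M_2;G)\\
&=\tr H_1+\tr H_2-\tr H\ \le\ \tr(TH_1)+\tr((I-T)H_2).
\end{align*}
Choose $T$ by Lemma~\ref{lem:harmonic}. If $f_{k,i}$ are the eigenvectors of $\Gamma_k$, then $V_kf_{k,i}$ are eigenvectors of $H_k$ with the same eigenvalues, and the other eigenvalues of $H_k$ vanish. Since $\langle V_2f_{2,j},V_1f_{1,i}\rangle=f_{2,j}^\top Af_{1,i}$, the resulting bound is $2q_{(\Gamma_1,\Gamma_2)}(A)$.

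\paragraph{Part (b).}
Generate the data as
\[
\mathbf X_k=\tfrac12\mathbf Y_k+\tfrac1{\sqrt2}\mathbf G_k+\tfrac12\mathbf N_k .
\]
Here $(\mathbf Y_1,\mathbf Y_2)$, $(\mathbf G_1,\mathbf G_2)$, $\mathbf N_1$ and $\mathbf N_2$ are independent Gaussian arrays with i.i.d.\ columns, and each of the six matrices is marginally standard. The columns of $(\mathbf Y_1,\mathbf Y_2)$ have cross-covariance $4A'$. Those of $(\mathbf G_1,\mathbf G_2)$ have cross-covariance $2(A-A')$ in a first experiment and $0$ in a second. The norm assumptions make these choices valid. The messages have law $Q_A$ in the first experiment and $Q_{A'}$ in the second.

Given $\mathbf Y_k=y_k$, the message $M_k$ is a randomised encoding of $\mathbf G_k$ that depends on it only through $\sqrt2\,\mathbf G_k+\mathbf N_k$. Let $\Gamma_k(y_k)$ be the matrix $\Gamma(M_k;\mathbf G_k)$ of this encoder. Lemma~\ref{lem:gamma}(i) and (iv) give
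\[
\tr\Gamma_k(y_k)\le B_k,\qquad \Gamma_k(y_k)\preceq\tfrac{\ln3}{2}\,mI\preceq mI .
\]
Hence $F_k=\E\,\Gamma_k(\mathbf Y_k)$ defines a design. It does not depend on $A$ or $A'$, because $\mathbf Y_k$ is always standard Gaussian.

Conditionally on $(\mathbf Y_1,\mathbf Y_2)$, the law of the messages in the second experiment is the product of their marginals in the first. Revealing $(\mathbf Y_1,\mathbf Y_2)$, applying part (a), and using the concavity of~\eqref{eq:q}, we obtain
\[
\KL(Q_A\|Q_{A'})\le I(M_1;M_2\mid\mathbf Y_1,\mathbf Y_2)
\le2\,\E\,q_{(\Gamma_1(\mathbf Y_1),\Gamma_2(\mathbf Y_2))}\big(2(A-A')\big)\le8q_F(A-A').
\]
This completes the proof.\qed

\subsection{Averaging over a Prior}\label{sec:prior}
Let $F$ be the design from Theorem~\ref{thm:twosided}(b). Following~\cite[Lemma~3.3]{Pisier}, let $P_{k,t}$ project onto the eigenvectors of $F_k$ with eigenvalue greater than $t$. Since $ab/(a+b)\le a\wedge b$,
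\[
\E\,q_F(A)\le\int_0^m\E\|P_{2,t}AP_{1,t}\|_F^2\,dt
\le\mathcal S\int_0^m\Big(\frac{\rk P_{1,t}}{B_1}+\frac{\rk P_{2,t}}{B_2}+\frac1m\Big)dt\le3\mathcal S .
\]
The last step uses $\int_0^m\rk P_{k,t}\,dt=\tr F_k\le B_k$. Taking $A'=0$ in the theorem gives
\begin{equation}\label{eq:prior}
I(A;M_1,M_2)\le\E\,\KL(Q_A\|Q_0)=I(M_1;M_2\mid A)\le24\,\mathcal S .
\end{equation}
The matching encoders are constructed in Appendix~\ref{app:sharp}.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{sec:twopoint}
Fix a scheme, and let $F$ be its design from Theorem~\ref{thm:twosided}(b). Choose $D,D'\in\Theta_s$ with $\|D-D'\|_F\ge\omega(u)$ and $q_F(\W(D-D'))\le u$. The theorem applies to the hypotheses $D/4$ and $D'/4$, and bounds the divergence between their message laws by $u/2$.

Suppose that, under both hypotheses, the error is at most $\varepsilon<\omega(u)/8$ with probability at least $1-e^{-u}$. The event $\|\hat C_{21}-D/4\|_F\le\varepsilon$ then has probability at least $1-e^{-u}$ under the first and at most $e^{-u}$ under the second. By data processing, the divergence is at least $(1-e^{-u})u-\ln2$. For $u\ge2$ this exceeds $u/2$, a contradiction.\qed

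\subsection{Proof of Theorem~\ref{thm:lower}(b)}\label{sec:fano}
\subsubsection*{The Hypothesis Family}
Let $\mathcal G$ be the set of matrices in $\{0,\pm1\}^{d_2\times d_1}$ with exactly $s$ non-zero entries, no two in the same row or column. Draw $E$ uniformly from $\mathcal G$, and let $C_{21}=\delta E$, where
\[
p=\frac12\Big(1\wedge\frac{e}{d_{\max}}\Big),\qquad
\delta^2=\frac{\ln(1/p)}{144\,\cI}\wedge\frac1{4\nu_1\nu_2}.
\]
The matrix $E$ has operator norm $1$ and occupies $s$ rows and $s$ columns. Hence $A=\delta\W E$ satisfies $\|A\|_\op\le\delta\sqrt{\nu_1\nu_2}\le1/2$.

The entries of $E$ are uncorrelated, each with variance $s/(d_1d_2)$. For projections $P_k$ of rank $r_k$, Ky Fan's maximum principle gives
\[
\E\|P_2AP_1\|_F^2=\frac{\delta^2s}{d_1d_2}\tr(P_1C_{11}^{-1})\tr(P_2C_{22}^{-1})\le\delta^2s\,h_1(r_1)h_2(r_2).
\]
Thus $\mathcal S\le\delta^2s\,\cI$, and~\eqref{eq:prior} yields $I(E;M_1,M_2)\le\frac s6\ln(1/p)$.

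\subsubsection*{Fano Bound Assembly}
Let $\hat E$ be an element of $\mathcal G$ nearest to $\hat C_{21}/\delta$. Let $N$ count the non-zero entries on which $E$ and $\hat E$ agree, including sign. Write $(a)_j$ for the falling factorial. The probability that $E$ contains $j$ prescribed signed entries in distinct rows and columns is
\[
\frac{(s)_j}{2^j(d_1)_j(d_2)_j}\le\frac1{2^j(d_{\max})_j}\le p^j,
\]
because $(d)_j\ge1\vee(d/e)^j$ for $j\le d$. If $E$ and $\hat E$ were independent, we would therefore have
\[
\E\,p^{-N}=\sum_j\Big(\frac1p-1\Big)^j\E\binom Nj\le\sum_j\binom sj(1-p)^j=(2-p)^s\le p^{-2s/3}.
\]
The last step uses $p^2(2-p)^3\le27/32$ for $p\le1/2$. Under the true joint law,~\eqref{eq:dv} with $f=N\ln(1/p)$ now gives $\E N\le s/6+2s/3=5s/6$.

We have $\|E-\hat E\|_F\ge\sqrt{2(s-N)}\ge(s-N)\sqrt{2/s}$. By the choice of $\hat E$,
\[
\E\|\hat C_{21}-\delta E\|_F\ge\frac\delta2\,\E\|E-\hat E\|_F\ge\frac{\delta\sqrt{2s}}{12}.
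\]
Finally, $L\le1+2\ln d_{\max}\le5\ln(1/p)$. Substituting $\delta$ proves the bound.\qed

\section{Achievability Protocol and Proof Sketch}\label{sec:protocol}
Fix a design $F$. In this section and Appendix~\ref{app:ach}, whitened vectors and matrices are written in the eigenbases of $F_1$ and $F_2$.

\subsubsection*{Step 1: Whitening}
For each sample $t$, Agent~$k$ computes the coordinates $\xi_{k,i}^{(t)}=f_{k,i}^\top C_{kk}^{-1/2}X_k^{(t)}$.

\subsubsection*{Step 2: Bit Allocation}
Put $n_{k,i}=\lfloor\lambda_{k,i}/7\rfloor\le m$ and $n_k=\sum_in_{k,i}\le B_k/7$. Agent~$k$ keeps coordinate $i$ of the \emph{first} $n_{k,i}$ samples. Coordinate $i$ of Agent~1 and coordinate $j$ of Agent~2 are then both kept for $n_{1,i}\wedge n_{2,j}$ samples. If $n_1n_2=0$, the server outputs $0$.

\subsubsection*{Step 3: Quantization}
Each kept value $\xi$ is independently rounded to one of the two neighbouring integers, so that the result $\hat\xi$ has conditional mean $\xi$. An integer $z$ is written with a sign bit and a unary code, using $|z|+2$ bits. If the total length is at most $6n_k$, the agent sends a success flag and the padded string. Otherwise it sends an overflow flag. The message fits in $7n_k\le B_k$ bits.

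\subsubsection*{Step 4: Server Reconstruction}
After an overflow the server outputs $0$. Otherwise it outputs
\begin{equation}\label{eq:ls}
\hat C_{21}\in\operatorname*{arg\,min}_{D\in\Theta_s}\ \sum_{i,j}\ \sum_{t\le n_{1,i}\wedge n_{2,j}}\Big(\hat\xi_{2,j}^{(t)}\hat\xi_{1,i}^{(t)}-(\W D)_{ji}\Big)^2 .
\end{equation}

\begin{remark}
Each product in~\eqref{eq:ls} is unbiased for $(\W C_{21})_{ji}$. Least squares controls the error in the seminorm with weights $n_{1,i}\wedge n_{2,j}$. Up to constants and rounding, these are the harmonic means that appear in the converse. Appendix~\ref{app:ach} gives the full proof.
\end{remark}

\section{Discussion}\label{sec:discussion}
The dimension factor in the cost of sparse cross-covariance estimation depends on the marginals. Approximate linear relations among an agent's own features can remove it, and they can make the two budgets exchangeable. Theorem~\ref{thm:twosided} makes no sparsity assumption, so it is also available for other structured classes.

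\paragraph{Open problems.}
\emph{Expected error for arbitrary marginals.} Theorem~\ref{thm:all} is tight at high confidence, but its two bounds on $\MF$ may differ by a factor of order $\sqrt{sL}$. We have closed this gap only in the settings of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:tradeoff}.

\emph{Computation.} The estimator~\eqref{eq:ls} searches over supports. We make no claim about efficient decoding, or about efficient computation of an optimal design.

\emph{Interaction.} Our converse uses the conditional independence of the messages given the data. It does not cover protocols in which the agents respond to each other.

\appendix
\section{Verification of the Spectral Estimates}\label{app:spectral}
We drop the index $k$ when only one agent is involved.

\subsection*{Random bases are incoherent}
This is the net argument of~\cite{BDDW}. There is nothing to prove if $\rho=d$. For a fixed unit vector $x$, the probability that $|\frac dr\|\Pi(r)x\|^2-1|>\frac14$ is at most $2e^{-cr}$, with $c$ universal~\cite{DG}. There are at most $d^{2s}$ coordinate subspaces of dimension $2s\wedge d$. The unit sphere of each has a $\frac14$-net of size at most $9^{2s}$. The norm of a quadratic form on such a subspace is at most twice its largest absolute value on the net. Hence $|\frac dr\|\Pi(r)x\|^2-1|\le\frac12$ for all $2s$-sparse unit $x$ and all $r\ge\rho$, except with probability $2d(9d)^{2s}e^{-c\rho}$. This is at most $(ed)^{-s}$ when $c_0$ is large.

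\subsection*{Restricted eigenvalues}
Suppose the basis is incoherent. Let $b_1\ge\dots\ge b_d\ge0$ with $b_1=b_\rho$. Then $\sum_ib_iw_iw_i^\top$ is a non-negative combination of the projections $\Pi(r)$ with $r\ge\rho$. On $2s$-sparse unit vectors, its quadratic form is therefore within a factor $2$ of $\frac1d\sum_ib_i$.

Fix $r\ge\rho$. Replacing the first $\rho$ weights of $K(r)$ by $1/\alpha_\rho$ decreases the matrix, and replacing them by $1/\alpha_1$ increases it. For every $2s$-sparse unit $x$ we get
\begin{equation}\label{eq:spec}
\frac1{2d}\sum_{i\le r}\frac1{\alpha_i\vee\alpha_\rho}\ \le\ x^\top K(r)x\ \le\ 2h(r)+\frac{2\rho}{d\alpha_1}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:explicit} for Gaussian data}
If $\alpha_\rho\le\tau\alpha_1$, then $\alpha_i\vee\alpha_\rho\le\tau\alpha_i$ and $\rho/(d\alpha_1)\le\tau h(\rho)$. Thus~\eqref{eq:spec} gives
\begin{equation}\label{eq:flat}
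\frac{h(r)}{2\tau}\le x^\top K(r)x\le2(1+\tau)h(r)\qquad(r\ge\rho).
\end{equation}
In particular $\nu_k\le2(1+\tau)h_k(d_k)$, and Theorem~\ref{thm:lower}(b) gives the lower bound.

For $r<\rho$ we have $h(r)\le r/(d\alpha_1)\le\tau(r/\rho)h(\rho)$. Raising $r$ to $\rho$ divides $\meff$ by at most $\rho/r$, so it reduces the objective in~\eqref{eq:I} by a factor of at most $\tau$. Hence there are $r_k\ge\rho_k$ with
\begin{equation}\label{eq:ranks}
\meff(r_1,r_2)h_1(r_1)h_2(r_2)\ge\cI/\tau^2 .
\end{equation}
Corollary~\ref{cor:minor} and~\eqref{eq:flat} give the upper bound.\qed

\subsection*{Proof of Corollary~\ref{cor:saving}}
The diagonal entries of the positive semidefinite matrix $\Pi(\rho)$ are at most $2\rho/d$, so all its entries are bounded by $2\rho/d$ in absolute value. The first $\rho$ eigenvalues of $C_{kk}$ equal $\rho/d$ and the others equal $1$. Thus $\tau=1$, and $1\le h(r)\le2$ for $r\ge\rho$. By~\eqref{eq:ranks} and the monotonicity of $\meff$, we have $\meff(\rho,\rho)\le\cI\le4\meff(\rho,\rho)$. Apply Theorem~\ref{thm:explicit}.\qed

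\subsection*{Proof of Corollary~\ref{cor:tradeoff}}
Comparison with an integral gives $h(r)\le2(r/d)^{1-\gamma}$. Also $\meff(r_1,r_2)\le(B_1/r_1)^{1-\gamma}(B_2/r_2)^\gamma$. Therefore
\[
\cI\le\max_{r_2\le d}4B_1^{1-\gamma}B_2^\gamma\,r_2^{1-2\gamma}d^{2\gamma-2}=\frac{4B_1^{1-\gamma}B_2^\gamma}{d}.
\]
By~\eqref{eq:spec}, $\nu_k\le4+2\rho d^{\gamma-1}\le6$. Theorem~\ref{thm:lower}(b) gives the lower bound.

For $r\ge\rho$,~\eqref{eq:spec} also gives $g(r)\ge r/(2d\alpha_r)=\frac12(r/d)^{1-\gamma}$. Take $r_2=d$ and $r_1=\lceil dB_1/B_2\rceil$, which lies in $[\rho,d]$. Then $\meff\ge B_2/(2d)$, so $\meff\,g_1(r_1)g_2(d)\ge B_1^{1-\gamma}B_2^\gamma/(8d)$. Apply Corollary~\ref{cor:minor}.\qed

\section{Sharpness of the Two-Sided Inequality}\label{app:sharp}
We prove the last assertion of Corollary~\ref{cor:prior}. Let $P_1,P_2$ attain $\mathcal S$, with ranks $r_1,r_2$. Since $B_k\ge d_k$, we have $\meff\ge1$, so $n=\lfloor\meff\rfloor\ge\meff/2$. For each of its first $n$ whitened samples, Agent~$k$ sends the signs of the coordinates in an orthonormal basis of the range of $P_k$. This uses $nr_k\le B_k$ bits.

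Fix $A$, and let $\tilde A$ be the $r_2\times r_1$ matrix of $P_2AP_1$ in these bases. For one sample, each sign vector $\eta_k$ is uniform on $\{\pm1\}^{r_k}$. The Gaussian arcsine formula gives
\[
\E[\eta_2^\top\tilde A\eta_1]=\frac2\pi\sum_{i,j}\tilde A_{ji}\arcsin\tilde A_{ji}\ge\frac2\pi\|\tilde A\|_F^2 .
\]
Under the product law, the inequality $\cosh x\le e^{x^2/2}$ lets us replace $\eta_1$ and then $\eta_2$ by standard Gaussian vectors in an upper bound. Since $\|\tilde A\|_\op\le1/2$,
\[
\ln\E_{P_{\eta_1}\otimes P_{\eta_2}}e^{\eta_2^\top\tilde A\eta_1/2}\le-\tfrac12\ln\det\big(I-\tilde A^\top\tilde A/4\big)\le\tfrac2{15}\|\tilde A\|_F^2 .
\]
By~\eqref{eq:dv}, $I(\eta_1;\eta_2)\ge(\frac1\pi-\frac2{15})\|\tilde A\|_F^2\ge\frac16\|\tilde A\|_F^2$. Summing over the $n$ independent samples and averaging over $A$ gives $I(M_1;M_2\mid A)\ge\mathcal S/12$.\qed

\section{Proof of Achievability Theorem}\label{app:ach}
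We assume only that the whitened vectors $\xi_1,\xi_2$ are centred and jointly Gaussian, with covariances at most $I$. Their cross-covariance $A=\W C_{21}$ then satisfies $\|A\|_\op\le1$. Put
\[
\hat\Delta=\W(\hat C_{21}-C_{21}),\qquad
\|\Delta\|_\bn^2=\sum_{i,j}(n_{1,i}\wedge n_{2,j})\Delta_{ji}^2 .
\]

\subsection*{Reduction to the weighted seminorm}
Both $\W\hat C_{21}$ and $A$ have rank at most $s$ and operator norm at most $1$. Hence $\|\hat\Delta\|_\op\le2$ and $\|\hat\Delta\|_F^2\le4s$. Since $\lambda_{1,i}\wedge\lambda_{2,j}\le7(n_{1,i}\wedge n_{2,j})+7$,
\[
q_F(\hat\Delta)\le7\|\hat\Delta\|_\bn^2+28s .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\PP(\|\hat\Delta\|_\bn>R)\le3e^{-u},\qquad R^2=1536(5sL+u).
\end{equation}
Every row and column of $\hat\Delta$ has norm at most $2$, so $\|\hat\Delta\|_\bn^2\le4(n_1\wedge n_2)$ always. We may therefore assume $u<n_1\wedge n_2$.

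\subsection*{Overflow}
Let $\xi\in\R^{n_k}$ list the values kept by Agent~$k$. Its code has length at most $\|\xi\|_1+3n_k$. Moreover,
\[
\E e^{\|\xi\|_1}\le\sum_{\eta\in\{\pm1\}^{n_k}}\E e^{\langle\eta,\xi\rangle}\le2^{n_k}e^{n_k/2}\le e^{2n_k}.
\]
By Markov's inequality, Agent~$k$ overflows with probability at most $e^{-n_k}\le e^{-u}$.

\subsection*{Concentration}
For the analysis, round all coordinates, including those that are not sent.

\begin{lemma}\label{lem:mgf}
If $\|D\|_\op\le2/9$, then $\ln\E\exp\big(\hat\xi_2^\top D\hat\xi_1-\langle D,A\rangle\big)\le6\|D\|_F^2$.
\end{lemma}
\begin{proof}
Given $(\xi_1,\xi_2)$, the rounding errors are independent and centred, and each lies in an interval of length $1$. By Hoeffding's lemma, their moment generating functions are bounded by that of $N(0,1/4)$. The exponent is affine in each agent's error vector. We may thus replace first one and then the other by an independent $N(0,I/4)$ vector without decreasing the expectation.

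The resulting pair is Gaussian, with cross-covariance $A$ and joint covariance $\Sigma\preceq\frac94I$. The bilinear form has the law of $z^\top Hz$, where $z$ is standard Gaussian and
\[
H=\frac12\,\Sigma^{1/2}\begin{pmatrix}0&D^\top\\D&0\end{pmatrix}\Sigma^{1/2}.
\]
Here $\tr H=\langle D,A\rangle$, $\|H\|_\op\le\frac14$ and $\|H\|_F^2\le\frac{81}{32}\|D\|_F^2$. An eigenvalue $x$ of $H$ contributes $-\frac12\ln(1-2x)-x\le2x^2$ to $\ln\E e^{z^\top Hz-\tr H}$. Summing over the eigenvalues proves the claim.
\end{proof}

Let $P_{k,t}$ be the coordinate projection onto $\{i:n_{k,i}\ge t\}$, and put $\Delta^{(t)}=P_{2,t}\Delta P_{1,t}$. Then $\sum_t\|\Delta^{(t)}\|_F^2=\|\Delta\|_\bn^2$ and $\|\Delta^{(t)}\|_\op\le\|\Delta\|_\op$. Define the linear functional
\[
\zeta(\Delta)=\sum_{t=1}^m\big\langle\Delta^{(t)},\ \hat\xi_2^{(t)}\hat\xi_1^{(t)\top}-A\big\rangle .
\]
Suppose $\|\Delta\|_\op\le2$ and $\|\Delta\|_\bn\le R$. Apply Lemma~\ref{lem:mgf} to each $\Delta^{(t)}/96$ and use independence over $t$. Chernoff's bound gives
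\begin{equation}\label{eq:chernoff}
\PP\big(\zeta(\Delta)>R^2/8\big)\le\exp\Big(-\frac{R^2}{768}+\frac{6R^2}{96^2}\Big)=e^{-5sL-u}.
\end{equation}

For a set $S$ of $s$ positions, consider the whitened images of the matrices supported on the union of $S$ and the support of $C_{21}$. They form a space of dimension at most $2s$. Let $\mathcal K_S$ consist of its elements with $\|\Delta\|_\op\le2$ and $\|\Delta\|_\bn\le R$. This is the unit ball of a norm, so it contains a $\frac12$-net for that norm with at most $5^{2s}$ points. By linearity, $\sup_{\mathcal K_S}\zeta$ is at most twice the maximum over the net. The total number of net points is at most $\binom{d_1d_2}{s}25^s\le e^{5sL}$. By~\eqref{eq:chernoff}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:uniform}
\zeta(\Delta)\le R^2/4\qquad\text{for all $S$ and all }\Delta\in\mathcal K_S .
\end{equation}

\subsection*{Total error bound}
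Suppose that neither agent overflows. Comparing the objective~\eqref{eq:ls} at $\hat C_{21}$ and at $C_{21}$ gives
\begin{equation}\label{eq:basic}
\|\hat\Delta\|_\bn^2\le2\zeta(\hat\Delta).
\end{equation}
If $\|\hat\Delta\|_\bn>R$, then $R\hat\Delta/\|\hat\Delta\|_\bn$ belongs to some $\mathcal K_S$. On the event~\eqref{eq:uniform} this implies $\zeta(\hat\Delta)\le R\|\hat\Delta\|_\bn/4$. Then~\eqref{eq:basic} gives $\|\hat\Delta\|_\bn\le R/2$, a contradiction. The two overflow events and the failure of~\eqref{eq:uniform} have total probability at most $3e^{-u}$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:ach}.\qed

\subsection*{The sub-Gaussian part of Theorem~\ref{thm:explicit}}
The lower bound is inherited from the Gaussian subclass. For the upper bound, choose $r_k\ge\rho_k$ as in~\eqref{eq:ranks}, and write $h=h_1(r_1)h_2(r_2)$. Constants may depend on $\tau$.

The hypothesis implies $\mathrm{Cov}(X_k)\preceq C_{kk}$, so $C_{21}\in\Theta_s$. By~\eqref{eq:re} and~\eqref{eq:flat},
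\[
\|C_{21}\|_F^2\lesssim\frac{s}{h_1(d_1)h_2(d_2)}\le\frac sh .
\]
The zero estimator thus attains the second term of the rate. It also attains the first term when $\meff<14L$.

Otherwise, run the protocol with $F_k=\meff\Pi_k(r_k)$. It uses $n=\lfloor\meff/7\rfloor\ge\meff/14\ge L$ samples. The whitened vectors are $1$-sub-Gaussian. The overflow calculation is therefore unchanged and gives total probability at most $2e^{-n}$. By Hoeffding's lemma, the rounded vectors are $\frac{\sqrt5}2$-sub-Gaussian.

For a matrix unit $e_je_i^\top$ in the original coordinates, $\zeta(\W(e_je_i^\top))$ is a centred sum of $n$ independent copies of a product $\langle b,\hat\xi_2\rangle\langle a,\hat\xi_1\rangle$. Here $\|a\|^2=K_1(r_1)_{ii}$ and $\|b\|^2=K_2(r_2)_{jj}$. By~\eqref{eq:flat}, the product has sub-exponential norm $O(\sqrt h)$. Since $\ln(ed_1d_2)\le2L\le2n$, Bernstein's inequality and a union bound~\cite[Sections~2.7--2.8]{Ver} give
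\[
\E\zeta^*\lesssim\sqrt{nLh},\qquad\text{where }\zeta^*=\max_{i,j}|\zeta(\W(e_je_i^\top))| .
\]
In the absence of overflow,~\eqref{eq:re},~\eqref{eq:flat} and~\eqref{eq:basic} yield
\[
nh\|\hat C_{21}-C_{21}\|_F^2\lesssim\|\hat\Delta\|_\bn^2\le2\sqrt{2s}\,\zeta^*\,\|\hat C_{21}-C_{21}\|_F .
\]
Consequently
\[
\E\|\hat C_{21}-C_{21}\|_F\lesssim\sqrt{\frac{sL}{nh}}+e^{-n}\sqrt{\frac sh}\lesssim\sqrt{\frac{sL}{\cI}},
\]
which completes the proof.\qed

\end{document}
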